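# On Model Identification and Out-of-Sample Prediction of PCR with Misspecified Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component regression (PCR) with a fixed low-rank design whose entries are noisy and may be missing. Agarwal, Shah and Shen proved that PCR identifies the minimum $\ell_2$-norm model and predicts out of sample when the numbers $k$ and $\ell$ of components kept from the training and test covariates equal the true ranks. They left misspecified ranks open. We extend both theorems to arbitrary overestimates, with bounds that imply their high-probability bounds at the true ranks. When all dimensions are of order $n$, we also prove matching lower bounds. The worst-case prediction error is of order $\min(k,\ell)/n$, so only one of the two ranks has to be nearly right. For isotropic Gaussian noise it is of order $1/n+k\ell/n^2$. Identification is more fragile: one extra component can destroy it under correlated noise. With independent entries, however, it survives $o(p)$ extra components, where $p$ is the number of covariates, even with unequal variances and missing data.

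## 1 Introduction

We work in the error-in-variables model of Agarwal, Shah and Shen (2025). Responses and observed covariates satisfy
$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i .$$
The vectors $x_i\in\mathbb R^p$ are deterministic, $\varepsilon_i$ and $w_i$ are noise, and $\pi_i\in\{0,1\}^p$ marks the observed entries. There are $n$ labeled samples and $m$ unlabeled ones. Their latent covariate matrices have ranks $r$ and $r'$.

PCR regresses the responses on $k$ principal components of the training covariates. It then applies the fitted model to a rank-$\ell$ approximation of the test covariates. The two main theorems of Agarwal et al. (2025) require $k=r$ and $\ell=r'$, and the authors pose the misspecified case as an open problem. The difficulty is that the additional singular vectors lie in the noise spectrum, where there need not be a spectral gap. This paper addresses two questions.

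> **Q1:** How far can $k$ exceed $r$ before PCR stops identifying the model?
>
> **Q2:** How do errors in $k$ and $\ell$ combine in the out-of-sample prediction error?

### 1.1 Contributions

The rates in this summary are for $m,p=\Theta(n)$, fixed rank and strong factors. They concern any $k$ whose singular value is at least a constant multiple of the noise level (Section 3.2). The general bounds of Section 4 need none of these restrictions.

*Model identification.* We bound the parameter error simultaneously for all $k\ge r$. If the noise entries are independent, PCR is consistent for every $k=o(n)$, and this range cannot be enlarged. For symmetric noise and complete data, the squared error is of exact order $k/n$ for $k>r$. With correlated noise, PCR can be inconsistent already at $k=r+1$.

*Out-of-sample prediction.* Under the noise assumptions of Agarwal et al. (2025), the prediction error is $O((k\wedge\ell)/n)$, and this rate is attained. For isotropic Gaussian noise the exact order is $1/n+k\ell/n^2$. Nearly the same upper bound holds whenever the test noise has independent entries of equal variance. The best earlier bound we know for general $k$ is of order $k/n$ and is for random designs (Bing et al., 2021).

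*Applications to synthetic controls.* The fast rate for the counterfactual trajectory does not require the correct pre-treatment rank. Even weights that interpolate the pre-treatment data can attain it, provided the post-treatment donor data are de-noised.

### 1.2 Organization

Sections 2 and 3 give the algorithm and the assumptions. Section 4 contains the upper bounds and Section 5 the exact rates. Section 6 treats synthetic controls, Section 7 reviews related work, and Section 8 lists open questions. The theorems are proved in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-gaussian norm. For a matrix $B$, let $s_j(B)$ be its $j$th largest singular value (zero beyond its rank), $B^\dagger$ its pseudoinverse, and $|B|=(B^TB)^{1/2}$. A superscript $k$ or $\ell$ on a data matrix denotes its SVD truncated at that rank. The symbol $\circ$ is the entrywise product, and $\wedge,\vee$ denote minimum and maximum. Expectation over the response noise alone is $\mathbb E_\varepsilon$. Unless stated otherwise, $C,c>0$ are absolute constants that may change between appearances.

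## 2 Principal Component Regression

### 2.1 Observations

We observe $y=(y_i)_{i\le n}$, the matrix $Z\in\mathbb R^{n\times p}$ with rows $z_1,\dots,z_n$, and the matrix $Z'\in\mathbb R^{m\times p}$ with rows $z_{n+1},\dots,z_{n+m}$. The locations of missing entries are known, and these entries are set to zero. Define $X,X'$ and $W,W'$ from the $x_i$ and $w_i$ in the same way.

### 2.2 Description of Algorithm

The algorithm is that of Agarwal et al. (2025), unchanged. Let $\hat\rho,\hat\rho'$ be the observed fractions of $Z,Z'$. Put $\tilde Z=Z/\hat\rho$ and $\tilde Z'=Z'/\hat\rho'$. PCR returns
$$\hat\beta_k=(\tilde Z^k)^\dagger y,\qquad \hat y'=\tilde Z'^{\,\ell}\hat\beta_k .$$
Write $\hat s_j=s_j(\tilde Z)$. We only consider $k$ with $\hat s_k>0$, since larger values give no new estimator.

## 3 Problem Setup

### 3.1 Assumptions

**Assumption 3.1 (Response noise).** The $\varepsilon_i$ are independent and centered, with $\|\varepsilon_i\|_{\psi_2}\le\sigma$.

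**Assumption 3.2 (Covariate noise and missing values).** The vectors $w_i$ are independent and centered, with $\|w_i\|_{\psi_2}\le K$. The entries of the $\pi_i$ are independent Bernoulli($\rho$) variables. The three families $(\varepsilon_i),(w_i),(\pi_i)$ are mutually independent.

**Assumption 3.3 (Bounded covariates).** All entries of $X$ and $X'$ lie in $[-1,1]$.

These are the standing assumptions of Agarwal et al. (2025). They allow dependence among the coordinates of $w_i$.

Let $s_j=s_j(X)$, $s_j'=s_j(X')$, $r=\operatorname{rank}X\ge1$ and $r'=\operatorname{rank}X'$. Let $H,H'$ be the projections onto the row spaces of $X,X'$, with complements $H_\perp,H'_\perp$. The minimum-norm model is $\tilde\beta=H\beta^*$. For a large absolute constant $C_0$, set
$$\tau=\frac{C_0(K+1)}{\rho},\qquad \nu=\tau\sqrt{n+p},\qquad \nu'=\tau\sqrt{m+p},\qquad \kappa_k=1+\frac{\nu}{\hat s_k}.$$
Agarwal et al. use the ratio $\mathsf{snr}=\rho s_r/(\sqrt n+\sqrt p)$. Thus $\nu/s_r$ is of order $(K+1)/\mathsf{snr}$.

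### 3.2 Stable Choices of $k$

PCR divides by $\hat s_k$, so its variance must depend on this observable quantity. Fix $c_1>0$ and call $k$ *stable* if $\hat s_k\ge c_1\sqrt{n+p}$. Non-degenerate noise makes a wide range of $k$ stable.

**Lemma 3.1.** *Let Assumptions 3.2–3.3 hold with $\rho\ge C\log(np)/(np)$.*

*(a) Suppose $\mathbb E\|W\|_F^2\ge\varsigma^2np$. With probability at least $1-e^{-cn(\varsigma/\tau)^4}-O((np)^{-10})$, we have $\hat s_k\ge\varsigma\sqrt{n\vee p}/3$ for all $r\le k\le(\varsigma/\tau)^2(n\wedge p)/16$.*

*(b) Suppose $\rho=1$ and $w_i\sim N(0,\Sigma)$ with $\Sigma\succeq\varsigma^2I$. For each $k\le n\wedge p$ and $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\hat s_k\ge\varsigma\big(\sqrt{(n\vee p)-r}-\sqrt k-t\big).$$

Part (b) covers the interpolating choice $k=n$ when $p\ge(1+\delta)n$ and $r$ is fixed.

## 4 Main Results

### 4.1 Model Identification

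> **Q1:** How far can $k$ exceed $r$ before PCR stops identifying the model?

The first bound uses only the standing assumptions.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold with $\rho\ge C\log(np)/(np)$. With probability at least $1-O((np)^{-10})$, simultaneously for all $k\ge r$,*
$$\|\hat\beta_k-\tilde\beta\|^2\le C\Big\{\frac{\nu^2}{s_r^2}+\frac{\tau^2(n+\log p)}{\hat s_k^2}\Big\}\|\tilde\beta\|^2+C\sigma^2\,\frac{k+\log(np)}{\hat s_k^2}.$$

*Interpretation.* Suppose $k=r$ and $\mathsf{snr}\ge C(K+1)$. Then $\hat s_r\ge s_r/3$ on the same event, and the bound becomes
$$C(K+1)^2\frac{\|\tilde\beta\|^2}{\mathsf{snr}^2}+C\sigma^2\frac{r+\log(np)}{s_r^2}.$$
Since $s_r^2\ge(n\vee p)\,\mathsf{snr}^2$, this implies the error bound in Theorem 4.1 of Agarwal et al., without its terms in $\|\tilde\beta\|_1$.

For stable $k>r$, the second term in braces is of order $(n+\log p)/(n+p)$. It vanishes when $p/n\to\infty$. When $p=\Theta(n)$ it does not vanish, and Theorem 5.1(b) shows that it cannot be removed in general. Our main identification result removes it when the noise entries are independent.

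Let $\mu=\max_jH_{jj}$. No separate incoherence assumption is needed, because Assumption 3.3 gives $H_{jj}=\|X^\dagger Xe_j\|^2\le n/s_r^2$.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose the entries of $W$ are independent. Then, simultaneously for all $k\ge r$,*
$$\|\hat\beta_k-\tilde\beta\|^2\le C\kappa_k^2\Big\{\frac{r\nu^2}{s_r^2}+k\mu+\zeta\Big\}\|\tilde\beta\|^2+C\sigma^2\,\frac{k+\log(np)}{\hat s_k^2},$$
*in each of the following senses.*

*(a) The bound holds with $\zeta=r(n+p)^{-1/8}$, with probability at least $1-O((n+p)^{-1/4})$.*

*(b) If $\rho=1$ and the entries of $W$ are symmetrically distributed, then for any $t>0$ it holds with $\zeta=\mu t$, with probability at least $1-e^{-t}-O((np)^{-10})$.*

The entries may have different distributions and variances, and the ratio $n/p$ is unrestricted. To make the rates explicit, we use the lower half of the balanced-spectrum condition of Agarwal et al.

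**Assumption 4.1 (Strong factors).** $s_r^2\ge c_2np/r$ for a constant $c_2>0$.

In the corollaries, $\lesssim$ hides dependence on $(K,\sigma,\rho,c_1,c_2)$.

**Corollary 4.1.** *In the setting of Theorem 4.2, let Assumption 4.1 hold. With probability at least $1-O((n+p)^{-1/4})$, every stable $k\ge r$ satisfies*
$$\|\hat\beta_k-\tilde\beta\|^2\lesssim\Big\{\frac{r^2}{n\wedge p}+\frac{rk}{p}+\frac{r}{(n+p)^{1/8}}\Big\}\|\tilde\beta\|^2+\frac{k+\log(np)}{n+p}.$$

*Proof.* Substitute $\kappa_k\lesssim1$, $\nu^2/s_r^2\lesssim r/(n\wedge p)$ and $\mu\lesssim r/p$. ∎

For fixed $r$ and bounded $\|\tilde\beta\|$, PCR is therefore consistent for every stable $k$ with $r\le k=o(p)$, as $n\wedge p\to\infty$.

### 4.2 Out-of-Sample Prediction

> **Q2:** How do errors in $k$ and $\ell$ combine in the out-of-sample prediction error?

Define
$$\mathrm{MSE}(k,\ell)=\frac1m\|\hat y'-X'\tilde\beta\|^2,\qquad A=X'X^\dagger,\qquad L=\log((n\vee m)p),\qquad n_{\min}=n\wedge m .$$
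The target $X'\tilde\beta$ is the one used in the proof of Agarwal et al. It equals $X'\beta^*$ under Assumption 4.2 below.

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold with $\rho\ge C\log(n_{\min}p)/(n_{\min}p)$. With probability at least $1-O((n_{\min}p)^{-10})$, simultaneously for all $k$ and $\ell$,*
$$\mathrm{MSE}(k,\ell)\le C(\Delta_1+\Delta_2+\Delta_3+\Delta_4),$$
*where*
$$\Delta_1=\frac{\|X'H_\perp\|^2}{m}\|\hat\beta_k-\tilde\beta\|^2,\qquad \Delta_2=\frac{\kappa_k^2}{m}\Big\{\|A\|^2(\nu+s_{k+1})^2+(\nu'+s'_{\ell+1})^2\Big\}\|\tilde\beta\|^2,$$
$$\Delta_3=\frac{\sigma^2\kappa_k^2}{m}\big(\|A\|_F^2+L\|A\|^2\big),\qquad \Delta_4=\frac{\sigma^2\nu'^2}{m\hat s_k^2}\big((k\wedge\ell)+L\big).$$

*Interpretation.* Underestimating a rank costs the omitted singular value in $\Delta_2$. For stable $k$, overestimation enters $\Delta_2+\Delta_3+\Delta_4$ only through $k\wedge\ell$. No lower bound on the singular values of $X'$ is required.

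At the true ranks, the theorem implies the high-probability bound in Theorem 4.2 of Agarwal et al. To see this, use
$$\|X'\|_F^2\le mp,\qquad \|A\|_F^2\le \frac{mp}{s_r^2},\qquad \|\tilde\beta\|\le\frac{\|X\tilde\beta\|}{s_r}\le\frac{\rho\|\tilde\beta\|_1}{\mathsf{snr}}.$$
Then $\Delta_1\le p\|H_\perp H'\|^2\|\hat\beta_r-\tilde\beta\|^2$. When $\mathsf{snr}\ge C(K+1)$, the other terms sum to at most
$$C(K+1)^2\Big\{\Big(\frac{p}{\mathsf{snr}^4}+\frac{1\vee p/m}{\mathsf{snr}^2}\Big)\|\tilde\beta\|_1^2+\frac{\sigma^2rL(1\vee p/m)}{\mathsf{snr}^2}\Big\}.$$
Under their condition $\|\tilde\beta\|_1=\Omega(1)$, each term is dominated by one of theirs.

**Assumption 4.2 (Subspace inclusion).** $\operatorname{rowspan}(X')\subseteq\operatorname{rowspan}(X)$.

**Corollary 4.2.** *In the setting of Theorem 4.3, let Assumptions 4.1–4.2 hold, and let $|\langle x_i,\beta^*\rangle|\le d$ for $i\le n$. With the same probability, every stable $k\ge r$ and every $\ell\ge r'$ satisfy*
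$$\mathrm{MSE}(k,\ell)\lesssim\frac{d^2r^2}{n\wedge p}+\frac{d^2r}{m\wedge p}+\frac{rL}{n}+\frac{((k\wedge\ell)+L)(m+p)}{m(n+p)}.$$

*Proof.* Here $\Delta_1=0$, $s_{k+1}=s'_{\ell+1}=0$, $\|A\|_F^2\lesssim mr/n$ and $\|\tilde\beta\|^2\le d^2n/s_r^2\lesssim d^2r/p$. ∎

For $m,p=\Theta(n)$ and fixed $r,d$, the bound is $O(((k\wedge\ell)+\log n)/n)$. Agarwal et al. obtain $\tilde O(n^{-1/2})$ with high probability and $\tilde O(1/n)$ in expectation, both only at $(k,\ell)=(r,r')$.

### 4.3 Discussion

The bounds are simultaneous in $k$ and $\ell$, so the ranks may be selected from the data by any rule.

Theorems 4.1–4.3 and their corollaries also hold with $\mathbb E_\varepsilon$ applied to the left side and to $\Delta_1$. In that form, the terms $\log(np)$ and $L$ that multiply $\sigma^2$ can be replaced by $1$. The proofs cover both forms, and the next section uses the second.

## 5 Exact Rates

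We now show that the dependence on $k$ and $\ell$ is sharp.

**Assumption 5.1 (Proportional regime).** As $n\to\infty$, we have $m,p,s_r,s_1'=\Theta(n)$. The parameters $r,K,\sigma$ are bounded, $\rho=1$, and the variances of the $\varepsilon_i$ are bounded away from zero. Assumptions 3.1–3.3 and 4.2 hold.

In this section and Appendix D, constants may depend on all quantities held fixed. They do not depend on $n$, $k$ or $\ell$. The statements hold for every sequence of designs satisfying Assumption 5.1.

**Theorem 5.1.** *Let Assumption 5.1 hold with $\|\tilde\beta\|=1$.*

*(a) With probability $1-o(1)$, $\mathbb E_\varepsilon\|\hat\beta_k-\tilde\beta\|^2\ge ck/n$ for all $k>r$. If the entries of $W$ are independent and symmetric, then with probability at least $1-e^{-t}-o(1)$ the same quantity is at most $C(k+t)/n$ for all stable $k\ge r$.*

*(b) There is a covariance $\Sigma$ with eigenvalues in $[c,3]$ such that, if $w_i\sim N(0,\Sigma)$, then $\mathbb E_\varepsilon\|\hat\beta_{r+1}-\tilde\beta\|^2\ge1/4$ with probability $1-o(1)$.*

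**Theorem 5.2.** *Let Assumption 5.1 hold, with $|\langle x_i,\beta^*\rangle|\le d$ for $i\le n$ and fixed $d$. Fix $\delta\in(0,1)$ and $\varsigma>0$. Let $k,\ell$ be deterministic sequences with*
$$r\le k\le\min\{n\wedge p,\ (1-\delta)(n\vee p)\},\qquad r'\le\ell\le m\wedge p .$$
*Each conclusion below holds with probability $1-o(1)$.*

*(a) There is a covariance $\Sigma$, depending on $k,\ell$ and with eigenvalues in $[c,2]$, such that $w_i\sim N(0,\Sigma)$ gives*
$$\mathbb E_\varepsilon\mathrm{MSE}(k,\ell)=\Theta\Big(\frac{k\wedge\ell}{n}\Big).$$

*(b) If $w_i\sim N(0,\varsigma^2I)$, then*
$$\mathbb E[\mathrm{MSE}(k,\ell)\mid Z]=\Theta\Big(\frac1n+\frac{k\ell}{n^2}\Big).$$

*(c) Suppose the entries of $W'$ are independent with variance $\varsigma^2$, and fix $\gamma\in(0,1)$. Whenever $k$ is stable,*
$$\mathbb E_\varepsilon\mathrm{MSE}(k,\ell)\le C\Big(\frac1n+\frac{k(\ell+n^\gamma)}{n^2}\Big).$$

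*Interpretation.* Part (a) shows that Corollary 4.2 has the right dependence on both ranks. By part (b), under isotropic Gaussian noise PCR keeps the rate of the correctly specified estimator if and only if $k\ell=O(n)$. Both ranks may be as large as $\sqrt n$, or one may be of order $n$ if the other is bounded.

## 6 Synthetic Controls

In the formulation of Agarwal et al. (2025), which builds on Amjad et al. (2018), $Z$ and $Z'$ hold the outcomes of $p$ donor units before and after treatment. The vector $y$ holds the target unit's pre-treatment outcomes. Then $\hat\beta_k$ gives the donor weights, and $\mathrm{MSE}(k,\ell)$ is the error of the estimated counterfactual trajectory.

*Donor weights.* The weights tolerate a generous choice of $k$ when shocks are independent across donors (Corollary 4.1). With correlated shocks, one extra component can move them by a constant fraction of their norm (Theorem 5.1(b)).

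*Counterfactual estimation.* The trajectory remains accurate in both cases. For example, take the setting of Theorem 5.2 with $p\ge(1+\delta)n$ and Gaussian shocks whose covariance has eigenvalues bounded above and below. The choice $k=n$ fits the pre-treatment data exactly. By Lemma 3.1(b) and Corollary 4.2, these weights have risk $O(1/n)$ for any bounded $\ell\ge r'$. Without post-treatment de-noising, their risk is of constant order even for isotropic shocks, by Theorem 5.2(b).

## 7 Related Works

### 7.1 Principal Component Regression

The model, the estimator and the subspace inclusion condition are from Agarwal et al. (2025). Agarwal et al. (2021) obtain a slower prediction rate for i.i.d. covariates in a transductive setting. Agarwal et al. (2023) had already removed the $\ell_1$-norm from the parameter bound at $k=r$, at the price of a condition number, and they allow adaptively collected data.

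The closest prediction result is that of Bing et al. (2021), who bound the risk of PCR for arbitrary $k$ in a random-design factor model. The use of the empirical $k$th singular value, and analogues of $\Delta_2$ and $\Delta_3$, appear there. Their predictor uses raw test covariates, which corresponds to $\ell=m\wedge p$. Its variance bound is of order $k/n$ in the proportional regime. Accordingly, their guarantee for interpolation vanishes only when $p/n\to\infty$; see also Bunea et al. (2022). The dependence on the second rank, through $k\wedge\ell$ and $k\ell$, is to our knowledge new. Green and Romanov (2024) derive exact asymptotic risks of PCR for random designs observed without error.

### 7.2 Overestimated Factor Models

Moon and Weidner (2015) study panel regression with too many factors. Barigozzi and Cho (2020) modify PCA to tolerate overestimation. Liao et al. (2026) use local laws to describe the extra singular vectors of unmodified PCA. They take a bounded working rank, proportional dimensions, complete data, and noise with a common, spectrally regular covariance. In that setting their singular vector estimates are finer than the remainder in Theorem 4.2(a). Our theorem concerns the regression parameter, and it allows growing $k$, any aspect ratio, any entrywise variance profile and missing data.

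### 7.3 Random Matrix Tools

Lemma B.3 is a Lindeberg comparison (Chatterjee, 2006). It uses the interpolation of entry distributions of Knowles and Yin (2017), and the Fourier and Duhamel method found in Lytova and Pastur (2009). A local law is used only for Theorem 5.2(c).

## 8 Conclusion

PCR does not need the true ranks. Its worst-case prediction error is governed by the smaller of its two working ranks, while identification depends on how the noise is correlated across covariates. Three questions remain. We do not claim that the exponent $1/8$ in Theorem 4.2(a) is sharp. Our matching lower bounds cover only proportional dimensions, bounded rank and complete data. Finally, we do not know which variance profiles and missingness patterns preserve the $k\ell/n^2$ law.

## Appendix A. Proofs of Theorem 4.1 and Lemma 3.1

Let $X=USV^T$ be a compact SVD. Write
$$Y=Z/\rho=X+E,\qquad Y'=Z'/\rho=X'+E',\qquad \theta=2\nu/s_r .$$
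Let $P_k,Q_k$ project onto the top $k$ left and right singular vectors of $Y$. Set
$$M=M_k=(Y^k)^\dagger,\qquad b=My,\qquad b_0=MX\tilde\beta .$$
Then $b=b_0+M\varepsilon$ and $\hat\beta_k=(\hat\rho/\rho)b$.

For a matrix $T$ independent of $\varepsilon$, we have $\mathbb E_\varepsilon\|T\varepsilon\|^2\le C\sigma^2\|T\|_F^2$. We also have, for $t>0$ (Hsu et al., 2012),
$$\mathbb P\big(\|T\varepsilon\|^2>C\sigma^2(\|T\|_F^2+t\|T\|^2)\big)\le e^{-t}.\tag{1}$$
Using the moment bound in place of (1) gives the $\mathbb E_\varepsilon$ form of each theorem.

*Key lemmas.* The first holds for any matrices with $Y=X+E$ and $\operatorname{rank}X=r$.

**Lemma A.1.**

*(i) $\|(I-P_k)X\|\vee\|X(I-Q_k)\|\le s_{k+1}+2\|E\|$.*

*(ii) If $k\ge r$, then $s_{k+1}(Y)\le\|E\|$, $\|Y^k-X\|\le2\|E\|$, and*
$$\|(I-P_k)U\|\vee\|(I-Q_k)V\|\le2\|E\|/s_r .$$

*(iii) If $s_k(Y)>0$, then $MX=Q_k-ME$ and $XM=P_k-EM$.*

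*Proof.* Both $(I-P_k)Y$ and $Y(I-Q_k)$ equal $Y-Y^k$. Its norm is $s_{k+1}(Y)\le s_{k+1}+\|E\|$ by Weyl's inequality. Substituting $X=Y-E$ gives (i) and the first two claims of (ii). The last claim follows from $U=XVS^{-1}$ and $V=X^TUS^{-1}$. Part (iii) follows from $MY=Q_k$ and $YM=P_k$. ∎

**Lemma A.2.** *With probability at least $1-O((np)^{-10})$, the following event $\mathcal G$ occurs:*
$$\|E\|\le\nu,\qquad\|E\tilde\beta\|\le\tau\sqrt{n+\log p}\,\|\tilde\beta\|,\qquad\Big|\frac{\hat\rho}\rho-1\Big|\le\frac12\wedge\frac{\nu}{\sqrt{np}} .$$

*Proof.* The rows of $\rho E$ are $x_i\circ(\pi_i-\rho\mathbf 1)+w_i\circ\pi_i$. They are independent and centered. The first summand has sub-gaussian norm at most $C$ by Hoeffding's lemma. The second has norm at most $K$, by conditioning on $\pi_i$. Hence $\|u^TEv\|_{\psi_2}\le C(K+1)/\rho$ for all unit $u,v$.

Take a union bound over $1/4$-nets of sizes $9^n$ and $9^p$ (Vershynin, 2018, Section 4.4). For large $C_0$, the first claim fails with probability at most $2e^{-10(n+p)}$. Using only the first net, the second claim fails with probability at most $2e^{-10(n+\log p)}$. Finally, Chernoff's bound gives $|\hat\rho/\rho-1|\le C\sqrt{\log(np)/(\rho np)}$ with the required probability. The condition on $\rho$ and $\log(np)\le n+p$ give the third claim. ∎

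*Completing the proof of Theorem 4.1.* On $\mathcal G$ we have $\|M\|\le2/\hat s_k$. Since $s_r\le\sqrt{np}$,
$$\|\hat\beta_k-\tilde\beta\|\le\tfrac32\|b-\tilde\beta\|+\theta\|\tilde\beta\|.$$
Lemma A.1(iii) gives
$$b_0-\tilde\beta=-(I-Q_k)\tilde\beta-ME\tilde\beta.\tag{2}$$
For $k\ge r$, Lemma A.1(ii) therefore yields
$$\|\hat\beta_k-\tilde\beta\|\le C\big(\theta\|\tilde\beta\|+\|M_kE\tilde\beta\|+\|M_k\varepsilon\|\big).\tag{3}$$
Apply (1) with $t=11\log(np)$ and take a union bound over $k$. With the required probability,
$$\|M_k\varepsilon\|^2\le C\sigma^2(k+\log(np))/\hat s_k^2\quad\text{for all }k.\tag{4}$$
The bound $\|M_kE\tilde\beta\|\le2\|E\tilde\beta\|/\hat s_k$ finishes the proof. ∎

*Proof of Lemma 3.1.* (a) The squared row norms $R_i$ of $E$ are independent and nonnegative. They satisfy $\mathbb ER_i\ge\mathbb E\|w_i\|^2$ and $\mathbb ER_i^2\le C\tau^4p^2$. For such variables (Maurer, 2003),
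$$\mathbb P\Big(\sum_i(R_i-\mathbb ER_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb ER_i^2}\Big).$$
Thus $\|E\|_F^2\ge\varsigma^2np/2$ with probability at least $1-e^{-cn(\varsigma/\tau)^4}$. On $\mathcal G$, for $k$ in the stated range,
$$\|E\|_F^2\le2k\nu^2+(n\wedge p)s_{k+r}(E)^2,\qquad 2k\nu^2\le\varsigma^2np/4 .$$
Hence $\hat s_k\ge\frac23s_k(Y)\ge\frac23s_{k+r}(E)\ge\varsigma\sqrt{n\vee p}/3$.

(b) We may assume $k\le(n\vee p)-r$. If $p\ge n$, let $V_\perp$ be an orthonormal basis of the null space of $X$. Then $ZV_\perp=G(V_\perp^T\Sigma V_\perp)^{1/2}$ with $G$ standard Gaussian, so $\hat s_k\ge\varsigma s_k(G)$. The first $k$ rows of $G$ have smallest singular value at least $\sqrt{p-r}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). If $n>p$, argue in the same way with $U_\perp^TZ=G\Sigma^{1/2}$ and the first $k$ columns of $G$. ∎

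## Appendix B. Proof of Theorem 4.2

By (3) and (4), it suffices to bound $\|M_kE\tilde\beta\|$. We show that the extra left singular vectors can correlate with $E\tilde\beta$ only if removing the signal directions noticeably lowers the top singular values of the noise. We then show that this loss is small.

Let $k>r$, and let $U_2S_2V_2^T$ collect components $r+1,\dots,k$ of $Y$. Define
$$\Pi=I-UU^T,\qquad F=\Pi Y=\Pi E,$$
$$\mathcal K(B)=\sum_{j\le k-r}s_j(B)^2,\qquad D=\mathcal K(F)-\mathcal K(F(I-Q_r)).$$

*Key lemmas.* These are proved in Sections B.1–B.3. Put $N=n+p$.

**Lemma B.1.** *On $\mathcal G$, $\|U_2^TE\tilde\beta\|^2\le C(D+r\theta^2\nu^2)\|\tilde\beta\|^2$.*

**Lemma B.2.** *Let $a=s_k(F)$ and $\eta\ge0$. Let $h:[0,\infty)\to[0,1]$ be nondecreasing, with $h=0$ on $[0,a]$ and $h=1$ on $(a+\eta,\infty)$. Then $\operatorname{tr}h(|F|)\le k$, and on $\mathcal G$,*
$$D\le2\nu^2\operatorname{tr}\big(Hh(|F|)\big)+2r\theta^2\nu^2+2r\nu\eta .$$

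**Lemma B.3.** *Let $E$ have independent centered entries with $\|E_{ij}\|_{\psi_2}\le\tau$. Obtain $\bar E$ by multiplying its entries by independent uniform signs. For a fixed unit $v\in\mathbb R^p$ and $t\in\mathbb R$, let $\phi(E)=v^T\cos(t|\Pi E|)v$. Then*
$$|\mathbb E\phi(E)-\mathbb E\phi(\bar E)|\le CN|\tau t|^3,\qquad\operatorname{Var}\phi(E)\le C\big(|\tau t|^2+N|\tau t|^4\big).$$

In the setting of Theorem 4.2, the matrix $E=Z/\rho-X$ satisfies the hypotheses of Lemma B.3 for every $\rho$.

*Reduction to a trace.* Work on $\mathcal G$. Weyl's inequality gives $1/s_r(Y)\le(1+\nu/s_r(Y))/s_r\le2\kappa_k/s_r$. Hence $\|M_rE\tilde\beta\|\le\kappa_k\theta\|\tilde\beta\|$, which settles the case $k=r$. For $k>r$,
$$\|(M_k-M_r)E\tilde\beta\|\le2\|U_2^TE\tilde\beta\|/\hat s_k .$$
Lemmas B.1 and B.2 now give
$$\|M_kE\tilde\beta\|^2\le C\kappa_k^2\big\{r\theta^2+\operatorname{tr}(Hh(|F|))+r\eta/\nu\big\}\|\tilde\beta\|^2.\tag{5}$$

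*Completing part (b).* Take $\eta=0$, so that $R_k=h(|F|)$ is a projection of rank at most $k$. Let $\xi\in\{\pm1\}^p$ be uniform and independent of $E$. Replacing $E$ by $E\operatorname{diag}(\xi)$ preserves its law. It turns $\operatorname{tr}(HR_k)$ into $\xi^T(H\circ R_k)\xi$, for all $k$ at once.

By the Schur product theorem, $0\preceq H\circ R_k\preceq H\circ I\preceq\mu I$. Also $\operatorname{tr}(H\circ R_k)\le\mu k$. Apply (1) to $\xi$, conditionally on $E$, with deviation parameter $t+k$. The quadratic form is at most $C\mu(k+t)$ except with probability $e^{-t-k}$. Sum over $k$ and substitute into (5) and (3).

*Completing part (a).* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\psi'(x)=\int\chi(t)e^{\mathrm itx}dt$, where $\chi$ is a Schwartz function. Let $\eta=\tau N^{3/8}$ and $h_a(x)=\psi((x-a)/\eta)$. For $a,x\ge0$,
$$h_a(x)=\psi\Big(\frac{x-a}\eta\Big)+\psi\Big(\frac{-x-a}\eta\Big)-2\psi\Big(\frac{-a}\eta\Big)=2\int\chi(t)e^{-\mathrm ita/\eta}\,\frac{\cos(tx/\eta)-1}{\mathrm it}\,dt .$$
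Put $H^\circ=H-\operatorname{diag}(H)$ and $\Phi(t)=\operatorname{tr}(H^\circ\cos(t|F|))$. Since $\operatorname{tr}H^\circ=0$,
$$\sup_{a\ge0}\big|\operatorname{tr}(H^\circ h_a(|F|))\big|\le2\int\frac{|\chi(t)|}{|t|}\,|\Phi(t/\eta)|\,dt.\tag{6}$$

The function $\Phi$ is a linear combination of functions $\phi$ from Lemma B.3, with $v$ ranging over the columns of $V$ and the coordinate vectors. The absolute values of the coefficients sum to $2r$. Moreover, $\mathbb E\cos(t|\Pi\bar E|)$ is diagonal, because the law of $\bar E$ is invariant under changing the sign of a column. Therefore
$$|\mathbb E\Phi(t)|\le CrN|\tau t|^3,\qquad\|\Phi(t)-\mathbb E\Phi(t)\|_{L^2}\le Cr\big(|\tau t|+\sqrt N|\tau t|^2\big).$$

By Minkowski's inequality, the right side of (6) is at most $CrN^{-1/8}$ plus a random variable of $L^2$-norm at most $CrN^{-1/4}$. By Chebyshev's inequality, it is at most $CrN^{-1/8}$ with probability $1-O(N^{-1/4})$. This event is uniform in $a$, so we may take $a=s_k(F)$ for each $k$. We obtain
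$$\operatorname{tr}(Hh_a(|F|))\le\mu\operatorname{tr}h_a(|F|)+CrN^{-1/8}\le\mu k+CrN^{-1/8}.$$
Since $\eta/\nu=N^{-1/8}$, substitution into (5) and (3) finishes the proof. ∎

### B.1 Proof of Lemma B.1

Let $\Gamma=U^TU_2$. Lemma A.1(ii) gives $\|\Gamma\|\le\theta$, $\|\Gamma\|_F^2\le r\theta^2$ and $\|S_2\|\le\nu$. Since $YV_2=U_2S_2$, we have $U_2^TFV_2=(I-\Gamma^T\Gamma)S_2$. Hence
$$\|U_2^TFV_2\|_F^2\ge\|S_2\|_F^2-2\|\Gamma S_2\|_F^2\ge\mathcal K(F(I-Q_r))-2r\theta^2\nu^2 .$$
The last step uses $\|S_2\|_F^2=\mathcal K(Y(I-Q_r))$ and the fact that multiplying by $\Pi$ cannot increase singular values.

Ky Fan's maximum principle gives $\|U_2^TF\|_F^2\le\mathcal K(F)$. The ranges of $Q_r$ and $V_2$ are orthogonal, so
$$\|U_2^TFQ_r\|_F^2\le\|U_2^TF\|_F^2-\|U_2^TFV_2\|_F^2\le D+2r\theta^2\nu^2 .$$
Finally,
$$U_2^TE\tilde\beta=U_2^TFQ_r\tilde\beta+U_2^TF(I-Q_r)\tilde\beta+\Gamma^TU^TE\tilde\beta,$$
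and each of the last two terms has norm at most $\theta\nu\|\tilde\beta\|$. ∎

### B.2 Proof of Lemma B.2

Fewer than $k$ singular values of $F$ exceed $a$, which gives the trace bound.

Let $G=FF^T$ and $G'=G-FQ_rF^T$, with decreasing eigenvalues $\lambda_j$ and $\lambda_j'$. Then $\lambda'_j\le\lambda_j\le\nu^2$ for all $j$. For $j\le k-r$, interlacing gives $\lambda'_j\ge\lambda_{j+r}\ge a^2$. In particular, each point lies in at most $r$ of the intervals $[\lambda_j',\lambda_j)$ with $j\le k-r$.

Define the convex nondecreasing function $f(x)=\int_0^xh(\sqrt u)\,du$. Then
$$D=\sum_{j\le k-r}\int_{\lambda'_j}^{\lambda_j}\big\{h(\sqrt u)+(1-h(\sqrt u))\big\}\,du\le\operatorname{tr}f(G)-\operatorname{tr}f(G')+2r\nu\eta .$$
Here we used that $1-h(\sqrt u)$ vanishes on $[a^2,\nu^2]$ outside an interval of length at most $2\nu\eta$.

Let $u_j$ be orthonormal eigenvectors of $G$. Jensen's inequality and convexity give Klein's inequality:
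$$\operatorname{tr}f(G')\ge\sum_jf(u_j^TG'u_j)\ge\operatorname{tr}f(G)-\sum_jh(\sqrt{\lambda_j})\,u_j^TFQ_rF^Tu_j .$$
The last sum equals $\operatorname{tr}(Q_r|F|^2h(|F|))$, which is at most $\nu^2\operatorname{tr}(Q_rh(|F|))$. Splitting $Q_r=HQ_r+H_\perp Q_r$ gives
$$\operatorname{tr}(Q_rh(|F|))=\|h(|F|)^{1/2}Q_r\|_F^2\le2\operatorname{tr}(Hh(|F|))+2\|H_\perp Q_r\|_F^2 .$$
Since $H$ and $Q_r$ both have rank $r$, we have $\|H_\perp Q_r\|_F^2=\|(I-Q_r)V\|_F^2\le r\theta^2$. ∎

### B.3 Proof of Lemma B.3

As $|\phi|\le1$, we may assume $|\tau t|\le1$. In $\mathbb R^n\oplus\mathbb R^p$, set
$$a_i=(\Pi e_i,0),\qquad b_j=(0,e_j),\qquad B_{ij}=a_ib_j^T+b_ja_i^T,\qquad \mathcal D=\sum_{ij}E_{ij}B_{ij}.$$
Identify $v$ with $(0,v)$. The matrix $\mathcal D$ is the symmetric dilation of $\Pi E$, so $\phi(E)=v^Te^{\mathrm it\mathcal D}v$. We have $\|B_{ij}\|\le1$, and for every complex vector $w$,
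$$\sum_{ij}\|B_{ij}w\|^2=\sum_{ij}\big(\|a_i\|^2|b_j^Tw|^2+|a_i^Tw|^2\big)\le N\|w\|^2.\tag{7}$$

*Step 1: Derivatives.* Fix $(i,j)$. Let $\mathcal D_x$ and $\phi_{ij}(x)$ be the values of $\mathcal D$ and $\phi$ when $E_{ij}$ is replaced by $x$. Define
$$g_{ij}(x)^2=\int_0^1\|B_{ij}e^{\mathrm itu\mathcal D_x}v\|^2du\le1 .$$
Duhamel's formula states that
$$e^{\mathrm itu\mathcal D_x}-e^{\mathrm itu\mathcal D_{x'}}=\mathrm it(x-x')\int_0^ue^{\mathrm it(u-u')\mathcal D_x}B_{ij}e^{\mathrm itu'\mathcal D_{x'}}du' .$$
It gives
$$g_{ij}(x)\le(1+|t||x-x'|)\,g_{ij}(x').\tag{8}$$
Iterating the formula shows that $\phi_{ij}^{(q)}(x)$ is $(\mathrm it)^q$ times the average of
$$v^Te^{\mathrm itu_0\mathcal D_x}B_{ij}e^{\mathrm itu_1\mathcal D_x}\cdots B_{ij}e^{\mathrm itu_q\mathcal D_x}v$$
over $(u_0,\dots,u_q)$ uniform on the simplex. For $q\ge2$, this expression has modulus at most $\|B_{ij}e^{\mathrm itu_0\mathcal D_x}v\|\,\|B_{ij}e^{\mathrm itu_q\mathcal D_x}v\|$. The marginal densities of $u_0$ and $u_q$ are at most $q$. By Cauchy–Schwarz and (8),
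$$|\phi_{ij}^{(q)}(x)|\le q|t|^q(1+|tx|)^2g_{ij}(0)^2,\qquad q=2,3.\tag{9}$$

By (7), $\sum_{ij}g_{ij}(E_{ij})^2\le N$. The variable $g_{ij}(0)$ is independent of $E_{ij}$. Hence (8) and Jensen's inequality give
$$\mathbb Eg_{ij}(E_{ij})^2\ge\mathbb Eg_{ij}(0)^2\cdot\mathbb E(1+|tE_{ij}|)^{-2}\ge c\,\mathbb Eg_{ij}(0)^2 .$$
Consequently,
$$\sum_{ij}\mathbb Eg_{ij}(0)^2\le CN.\tag{10}$$

*Step 2: Mean.* Obtain $E^{(\alpha)}$ by changing the sign of each entry of $E$ independently with probability $\alpha\in[0,1/2]$. This interpolates between the laws of $E$ and $\bar E$, and Step 1 applies to every $E^{(\alpha)}$. With $\phi_{ij}$ formed from the other entries of $E^{(\alpha)}$,
$$\frac{d}{d\alpha}\mathbb E\phi(E^{(\alpha)})=\sum_{ij}\mathbb E\big[\phi_{ij}(-E_{ij})-\phi_{ij}(E_{ij})\big].$$
Expand about zero. The constant and quadratic terms cancel. The linear term has mean zero by independence. By (9), the remainder has expected modulus at most $C|\tau t|^3\mathbb Eg_{ij}(0)^2$. Summing with (10) and integrating over $\alpha$ proves the first claim.

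*Step 3: Variance.* The Efron–Stein inequality gives
$$\operatorname{Var}\phi\le\sum_{ij}\mathbb E(\phi_{ij}(E_{ij})-\phi_{ij}(0))^2 .$$
Taylor's theorem, (9) and $g_{ij}\le1$ give
$$\mathbb E(\phi_{ij}(E_{ij})-\phi_{ij}(0))^2\le C\tau^2\,\mathbb E\phi'_{ij}(0)^2+C\tau^4t^4\,\mathbb Eg_{ij}(0)^2,$$
$$\mathbb E\phi'_{ij}(0)^2\le2\,\mathbb E\phi'_{ij}(E_{ij})^2+C\tau^2t^4\,\mathbb Eg_{ij}(0)^2 .$$
By Duhamel's formula, $\phi$ is $|t|$-Lipschitz in the Frobenius norm, so $\sum_{ij}\phi'_{ij}(E_{ij})^2\le t^2$. Together with (10), this proves the second claim. ∎

## Appendix C. Proof of Theorem 4.3

Work on $\mathcal G$ and its analogue for the test data. Let $P'$ project onto the top $\ell$ left singular vectors of $Y'$. Then $Y'^\ell=P'(X'+E')$. Since $X'=AX+X'H_\perp$ and $H_\perp\tilde\beta=0$,
$$Y'^\ell b-X'\tilde\beta=P'X'H_\perp b+\mathsf B+P'AXM\varepsilon+P'E'M\varepsilon,\tag{11}$$
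where
$$\mathsf B=P'AX(b_0-\tilde\beta)+P'E'b_0-(I-P')X'\tilde\beta .$$

*Bounding the first term.* We have $H_\perp b=(\rho/\hat\rho)H_\perp(\hat\beta_k-\tilde\beta)$. The squared norm of this term is therefore at most $4m\Delta_1$.

*Bounding $\mathsf B$.* Lemma A.1(iii) gives $\|MX\|\vee\|XM\|\le2\kappa_k$. Hence $\|b_0\|\le2\kappa_k\|\tilde\beta\|$. By (2) and Lemma A.1(i),
$$\|X(b_0-\tilde\beta)\|\le(s_{k+1}+2\nu+2\kappa_k\nu)\|\tilde\beta\| .$$
Applying Lemma A.1(i) to $Y'$ as well, we obtain
$$\|\mathsf B\|\le C\kappa_k\big\{\|A\|(\nu+s_{k+1})+\|E'\|+s'_{\ell+1}\big\}\|\tilde\beta\|.\tag{12}$$
Thus $\|\mathsf B\|^2\le Cm\Delta_2$.

*Bounding the noise terms.* The matrix $P'AXM$ has operator norm at most $2\kappa_k\|A\|$. The matrix $P'E'M$ has operator norm at most $2\|E'\|/\hat s_k$ and rank at most $k\wedge\ell$. Their Frobenius norms satisfy
$$\|P'AXM\|_F\le2\kappa_k\|A\|_F,\qquad\|P'E'M\|_F\le2\sqrt{k\wedge\ell}\,\|E'\|/\hat s_k.\tag{13}$$
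Both matrices are independent of $\varepsilon$. Apply (1) with $t=12L$ and take a union bound over the at most $nm$ pairs $(k,\ell)$. The two noise terms have squared norms at most $Cm\Delta_3$ and $Cm\Delta_4$.

*Combining.* We have $\hat y'=(\hat\rho/\hat\rho')Y'^\ell b$ and $\hat\rho/\hat\rho'\le3$. It remains to bound $(\hat\rho/\hat\rho'-1)X'\tilde\beta$. Since $X'\tilde\beta=AX\tilde\beta$,
$$\Big|\frac{\hat\rho}{\hat\rho'}-1\Big|\le\frac{2\nu}{\sqrt{np}}+\frac{2\nu'}{\sqrt{mp}},\qquad\|X'\tilde\beta\|\le\big(\|A\|\sqrt{np}\wedge\sqrt{mp}\big)\|\tilde\beta\| .$$
The product is at most $2(\|A\|\nu+\nu')\|\tilde\beta\|$, whose square is at most $Cm\Delta_2$. ∎

## Appendix D. Proofs for Section 5

Here $Y=Z$, $E=W$, $\nu,\nu'=\Theta(\sqrt n)$, $\theta=o(1)$ and $\|A\|_F=O(1)$. We work on $\mathcal G$. Gaussian singular values are controlled by the Davidson–Szarek bounds: for $q\le n$, those of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

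### D.1 Proof of Theorem 5.1

*Part (a).* Since $\hat s_j\le\nu$ for $j>r$,
$$\mathbb E_\varepsilon\|\hat\beta_k-\tilde\beta\|^2\ge c\|M\|_F^2\ge c(k-r)/\nu^2\ge ck/n .$$
The upper bound is the $\mathbb E_\varepsilon$ form of Theorem 4.2(b), with $\mu=O(1/n)$.

*Part (b).* Choose a unit vector $w$ orthogonal to the row space of $X$. Let
$$W=g(\tilde\beta+w)^T+\eta G_0,$$
where $g$ and $G_0$ are independent and standard Gaussian, and $\eta\in(0,1]$ is a small constant. The row covariance has eigenvalues in $[\eta^2,3]$. With probability $1-o(1)$, we have $\|g\|,\|G_0\|\le C\sqrt n$ and $\|\Pi g\|\ge c\sqrt n$. The constants below do not depend on $\eta$.

Put $X_1=X+g(\tilde\beta+w)^T$. Let $x=x_0+tw$ be a unit vector with $x_0\in\operatorname{rowspan}X$, and let $a=\langle\tilde\beta,x_0\rangle+t$. Then $X_1x=Xx_0+ag$. Applying $\Pi$ gives $\sqrt n|a|\le C\|X_1x\|$. It follows that
$$s_r\|x_0\|\le\|X_1x\|+|a|\|g\|\le C\|X_1x\| .$$
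Since $1\le2\|x_0\|+|a|$, we get $\|X_1x\|\ge c\sqrt n$. Thus $X_1$ has row space $\operatorname{rowspan}(X)\oplus\operatorname{span}(w)$, and $s_{r+1}(X_1)\ge c\sqrt n$.

The vector $\beta_1=\tilde\beta-w$ lies in this row space and satisfies $X_1\beta_1=X\tilde\beta$. Apply Lemma A.1 and (2) to the decomposition $Z=X_1+\eta G_0$, with $k=r+1$. For small $\eta$ we have $\hat s_{r+1}\ge c\sqrt n$, and so $\|b_0-\beta_1\|\le C\eta\le1/2$. Hence
$$\mathbb E_\varepsilon\|\hat\beta_{r+1}-\tilde\beta\|^2\ge\|b_0-\tilde\beta\|^2\ge1/4 .\qquad∎$$

### D.2 Proof of Theorem 5.2

*Reduction to a Frobenius norm.* In parts (a) and (b), Lemma 3.1(b) shows that $k$ is stable, for a suitable $c_1$, with probability $1-o(1)$. We assume stability in all upper bounds. Let $T=Z'^\ell M$. Since $\|\tilde\beta\|^2\le d^2n/s_r^2\le C/n$, equations (11) and (12) give, for every value of $W'$,
$$\frac cn\|T\|_F^2\le\mathbb E_\varepsilon\mathrm{MSE}(k,\ell)\le\frac Cn\Big(1+\frac{\|W'\|^2}{n}+\|T\|_F^2\Big).\tag{14}$$

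Let $v$ be a top right singular vector of $X'$. It lies in the row space of $X$. On the event $\|W'\|\le\nu'$, Lemma A.1(ii) gives
$$\|TZv\|=\|Z'^\ell Q_kv\|\ge s_1'(1-\theta)-2\nu'\ge cn .$$
Since $\|Zv\|\le Cn$, on this event
$$\|T\|_F\ge c.\tag{15}$$

*Part (a).* The upper bound follows from (13) and (14). For the lower bound, let
$$q=\min\{k-r,\ \ell-r',\ \lfloor(n\wedge m\wedge p)/4\rfloor\}.$$
If $q=0$, take $\Sigma=I$ and use (15). Otherwise choose $J\in\mathbb R^{p\times q}$ with orthonormal columns and $XJ=0$, so that also $X'J=0$. Take $\Sigma=JJ^T+\eta^2I$ for a small constant $\eta\in(0,1]$. We may write
$$W=GJ^T+\eta G_0,\qquad W'=G'J^T+\eta G_0',$$
with four independent standard Gaussian matrices. With probability $1-o(1)$, all four have norm at most $C\sqrt n$, and $s_q(\Pi G)\wedge s_q(G')\ge c\sqrt n$. These constants do not depend on $\eta$.

The matrices $X_1=X+GJ^T$ and $X_1'=X'+G'J^T$ have ranks at most $k$ and $\ell$. By Lemma A.1,
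$$\|X_1(I-Q_k)\|\le C\eta\sqrt n,\qquad\|Z'^\ell-X_1'\|\le C\eta\sqrt n .$$
Since $\Pi X_1=\Pi GJ^T$, the first bound gives $\|(I-Q_k)J\|\le C\eta$. Also,
$$\|Z'^\ell(I-Q_k)\|\le\|A\|\,\|X(I-Q_k)\|+\|W'\|\le C\sqrt n .$$
For every unit $u\in\mathbb R^q$, it follows that
$$\|TZJu\|\ge\|Z'^\ell Ju\|-\|Z'^\ell(I-Q_k)\|\,\|(I-Q_k)Ju\|\ge(c-C\eta)\sqrt n .$$
Choose $\eta$ small. Since $\|ZJ\|=\|WJ\|\le C\sqrt n$,
$$\|T\|_F^2\ge\|TZJ\|_F^2/\|ZJ\|^2\ge cq .$$
With (15), this gives $\|T\|_F^2\ge c(q+1)\ge c(k\wedge\ell)$.

*Part (b).* Condition on $Z$. Let $O$ be any orthogonal matrix that fixes the row space of $X'$ pointwise. Then $Z'O$ has the law of $Z'$, and $(Z'O)^\ell=Z'^\ell O$ almost surely. Hence $\Omega=\mathbb E[(Z'^\ell)^TZ'^\ell]$ commutes with every such $O$. Therefore
$$\Omega=H'\Omega H'+\omega H'_\perp,\qquad\omega=\frac{\mathbb E\|Z'^\ell H'_\perp\|_F^2}{p-r'},$$
and so
$$\mathbb E\|T\|_F^2=\mathbb E\|Z'^\ell H'M\|_F^2+\omega\|H'_\perp M\|_F^2.\tag{16}$$

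For the upper bound, write $Z'^\ell H'M=P'AXM+P'W'H'M$. The second matrix has rank at most $r'$, and $\mathbb E\|W'\|^2\le Cn$. With (13), the first term of (16) is $O(1)$. Next, $Z'^\ell H'_\perp=P'W'H'_\perp$ gives $\omega\le C\ell$. Finally, $\|M\|_F^2\le Ck/n$. Hence $\mathbb E\|T\|_F^2\le C(1+k\ell/n)$.

For the lower bound, note that $Z'^\ell H'$ has rank at most $r'$ and that $s_j(Z')\ge s_j(W'H'_\perp)$. The Eckart–Young theorem and the ordering of singular values give
$$\|Z'^\ell H'_\perp\|_F^2\ge\sum_{r'<j\le\ell}s_j(W'H'_\perp)^2\ge\frac{\ell-r'}{m\wedge p}\big(\|W'H'_\perp\|_F^2-r'\|W'\|^2\big).$$
Taking expectations yields $\omega\ge c(\ell-r')$.

Let $\hat v_j$ be the right singular vectors of $Z$. For $j>r$, Lemma A.1(ii) gives $\|H'\hat v_j\|\le\|H\hat v_j\|\le\theta$ and $\hat s_j\le\nu$. Thus
$$\|H'_\perp M\|_F^2=\sum_{j\le k}\frac{\|H'_\perp\hat v_j\|^2}{\hat s_j^2}\ge\frac{c(k-r)}n .$$
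By (15) and (16), $\mathbb E\|T\|_F^2\ge c\{1+(k-r)(\ell-r')/n\}$. Since $k\ell\le(k-r)(\ell-r')+Cn$, equation (14) completes this part.

*Part (c).* If $\ell+r'>(m\wedge p)/2$, then $k\wedge\ell\le Ck\ell/n$, and (13) suffices. Assume otherwise. Define
$$B=\frac{W'^TW'}{m\varsigma^2},\qquad B_1=\frac{Z'^TZ'}{m\varsigma^2},\qquad\lambda_+=(1+\sqrt{p/m})^2 .$$
Let $\mathfrak m$ be the Stieltjes transform of the Marchenko–Pastur law with ratio $p/m$. Let $\bar\lambda_j$ be the point above which that law has mass $j/p$.

We use the rigidity theorem and the isotropic local law of Bloemendal et al. (2014, Theorems 2.10 and 2.4). They apply to independent centered entries with equal variances and uniformly bounded moments of each order. For $m,p=\Theta(n)$, each of the following holds with probability $1-O(n^{-10})$.

* For all $j\le(m\wedge p)/2$, we have $|\lambda_j(B)-\bar\lambda_j|\le n^{\gamma/4}j^{-1/3}n^{-2/3}$.
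* For a given unit vector $v$ and $z=\lambda_++\mathrm i\eta$ with $n^{-2/3}\le\eta\le C$,
$$|v^T(B-z)^{-1}v-\mathfrak m(z)|\le n^{\gamma/4}\Big(\sqrt{\frac{\operatorname{Im}\mathfrak m(z)}{n\eta}}+\frac1{n\eta}\Big).$$

The square-root edge of the law gives $\lambda_+-\bar\lambda_j\le C(j/n)^{2/3}$ and $\operatorname{Im}\mathfrak m(z)\le C\sqrt\eta$.

Take $\eta=C_1((\ell+n^\gamma)/n)^{2/3}$ with $C_1$ large. For $r'<j\le\ell$, interlacing gives $\lambda_{j+r'}(B)\le\lambda_j(B_1)\le\lambda_{j-r'}(B)$. Rigidity then gives $|\lambda_j(B_1)-\lambda_+|\le\eta$. Define
$$f(x)=\frac{2\eta^2}{(x-\lambda_+)^2+\eta^2}=2\eta\operatorname{Im}\frac1{x-z}\in[0,2].$$
Let $Q'$ project onto right singular vectors $r'+1,\dots,\ell$ of $Z'$. Since $f\ge1$ at the corresponding eigenvalues, $Q'\preceq f(B_1)$.

The matrix $B_1-B$ has rank at most $2r'$. By the resolvent identity, $f(B_1)-f(B)$ has rank at most $4r'$, and its norm is at most $2$. The vectors $\hat v_1,\dots,\hat v_k$ are independent of $W'$, and $n\eta^{3/2}\ge n^\gamma$. The local law and a union bound therefore give $\hat v_j^Tf(B)\hat v_j\le C\eta^{3/2}$ for all $j\le k$. Hence
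$$\operatorname{tr}(Q_kQ')\le8r'+Ck\eta^{3/2}\le C\big(1+k(\ell+n^\gamma)/n\big).$$
Finally, on the event $\|W'\|\le\nu'$,
$$\|T\|_F^2\le\|Z'^{\,r'}M\|_F^2+\frac{\nu'^2}{\hat s_k^2}\operatorname{tr}(Q_kQ').$$
The first term is $O(1)$ by (13) with $\ell=r'$. Equation (14) finishes the proof. ∎
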